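# The Worst-Case Number of Iterations of BYY Binary Matrix Factorization as ε → 0: Quadratic with Two Clusters, Cubic with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Chen and Xu showed that the BYY-BMF algorithm converges in one iteration on a noiseless block matrix, and reported that a few more iterations usually suffice under noise. We determine the worst case on $n\times n$ matrices, for a fixed number $m$ of clusters and flat priors. In the limit where the smoothing constant $\epsilon$ of their analysis tends to zero, it is $\Theta(n^2)$ iterations for $m=2$ and $\Theta(n^3)$ for every $m\ge3$. The lower bounds hold with constant probability from the uniformly random initialization, on nearly equal blocks in which an arbitrarily small fixed fraction of the rows and columns is corrupted adversarially. The upper bounds hold for every matrix and initialization. For $m\ge3$ and small positive $\epsilon$, the lower bound is $\Omega(n^2\min\{n,\log(1/\epsilon)\})$.

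## 1 Convergence under Noise and Related Work

BYY-BMF [1] factorizes a binary matrix by relabelling its columns and rows in turn. Theorem 1 of [1] gives convergence after one iteration when $X=\boldsymbol A^*Y^*$ consists of disjoint blocks of ones. For noisy data $X=\boldsymbol A^*Y^*\oplus E$, only experimental experience is reported. We ask for the best iteration bound that can be proved there.

The algorithm is a classification EM method for a block model, in the sense of [2]. With its mixing weights frozen, it is label propagation with the size penalty of the constant Potts model [3, 4]. The closest worst-case results that we know concern dynamics without this penalty:

- Majority dynamics stabilizes in a number of rounds at most linear in the number of edges, by the potential argument of Goles and Olivos [5, 6].
- Frischknecht, Keller and Wattenhofer [7] gave $n$-vertex graphs that need $\Omega(n^2/\log^2n)$ rounds.
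- Papp and Wattenhofer obtained $\Omega(n^{2-\delta})$ for minority dynamics [8], and $\Omega(n^2)$ from a random start under an adversarial update order [9].

These results suggest that the number of matrix entries should bound the number of iterations. We show that this is true for two clusters and false for three. The size penalty breaks ties globally, so moving a constant number of columns can reverse the preference of a whole chain of rows. We arrange for this to happen $\Omega(n^2)$ times, with the chain taking $\Omega(n)$ iterations to respond each time.

Several ingredients come from earlier work. Exponentially slow weighted majority networks appear in [10]. Fixed nodes, groups of nodes that switch together, a repeatedly traversed chain, and the use of $O(\sqrt\chi)$ nodes to exert a total influence $\chi$ all appear in [8]. What we add is a pair of chains driven by the cluster sizes, and two potentials that give matching upper bounds. The usual integrality argument does not give these upper bounds, because the logarithms of the mixing weights make the gains non-integral.

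## 2 A Worst-Case Analysis of the BYY-BMF Algorithm

### 2.1 Algorithm Details

Let $X\in\{0,1\}^{n\times n}$. Row $i$ and column $t$ are *neighbours* if $X_{it}=1$. Every row and column carries a label in $\{1,\dots,m\}$. Let $r_l$ and $c_l$ count the rows and columns with label $l$, and let $d_l(\cdot)$ count the neighbours with label $l$.

Following footnote 1 of [1], we replace $\ln(1-e^0)$ by $\ln(1-e^{-\epsilon})$. Put

$$w=1+\ln\frac{1-e^{-1}}{1-e^{-\epsilon}},$$

so that $w=\ln(1/\epsilon)+O(1)$ for small $\epsilon$. After dropping terms that do not depend on the label, eq.(2) and eq.(3) of [1] give the two half-steps of the Yang-Step:

$$\text{every column } t \text{ takes }\ \arg\max_l\ \{w\,d_l(t)-r_l+\ln\alpha_l\},\tag{1}$$

$$\text{then every row } i \text{ takes }\ \arg\max_l\ \{w\,d_l(i)-c_l+\ln\beta_l\}.\tag{2}$$

The current label is kept if it is a maximizer, and $\ln0=-\infty$. With flat Dirichlet priors, the Ying-Step then sets $\alpha_l=c_l/n$ and $\beta_l=r_l/n$. These steps form one *iteration*. The run stops when an iteration changes nothing. As in Lemma 2 of [1], the Model-Selection-Step is omitted.

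Initially $\alpha_l=\beta_l=1/m$, and a matrix $\boldsymbol A^{(0)}\in\{0,1\}^{n\times m}$ is given. In the first use of eq.(1), row $i$ counts towards every label $l$ with $A^{(0)}_{il}=1$. The *random initialization* of [1] takes these entries to be independent fair bits.

If $w\ge2n$, then among labels of nonzero weight the larger $d_l$ always wins, and the other terms only break ties. All $w\ge 2n$ therefore give the same run. This is the limit $\epsilon\to0$, in which the largest-overlap rule used in Lemma 2 of [1] is always valid.

### 2.2 Main Results

Let $T_m(n,w)$ be the largest number of iterations over all $X$ and $\boldsymbol A^{(0)}$.

**Theorem 1.** *For every $m\ge2$ there are constants $\delta_m,s_m>0$ with the following property. Let $w\ge1$, let $m$ divide $n$, and let $s$ be an integer with $s_m\le s\le n/(10m^2)$. There is a matrix $X=\boldsymbol A^*Y^*\oplus E$ such that:*

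*(a) $\boldsymbol A^*Y^*$ consists of $m$ disjoint blocks of ones, with side lengths within $600$ of $n/m$;*

*(b) the ones of $E$ are covered by $s$ rows and $s$ columns;*

*(c) with probability at least $\delta_m$ over the random initialization, BYY-BMF makes at least $\delta_ms^2$ iterations if $m=2$, and at least $\delta_ms^2\min\{s,w\}$ iterations if $m\ge3$.*

In these runs every maximizer in eq.(1) and eq.(2) is unique, and all mixing weights stay within $3\%$ of $1/m$. Thus neither a different rule for equal scores nor the removal of clusters of small weight would shorten them. The noise is adversarial and the constants are large, so the theorem does not conflict with the experiments in [1].

**Theorem 2.** *(a) If $w\ge2n$, or if $w$ is a positive integer, then $T_m(n,w)\le K_m\,n^2\min\{n,w\}$, where $K_m$ depends only on $m$.*

*(b) If $w\ge2n$, then $T_2(n,w)=O(n^2)$.*

**Corollary 1.** *Fix $m$ and let $n\to\infty$ through multiples of $m$. For $w\ge2n$,*

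$$T_2(n,w)=\Theta(n^2),\qquad T_m(n,w)=\Theta(n^3)\quad(m\ge3).$$

*For $m\ge3$ and positive integers $w$, we have $T_m(n,w)=\Theta(n^2\min\{n,w\})$. The same orders hold for the worst expected number of iterations under the random initialization, even if the input must be a block matrix with at most a given positive fraction of its rows and columns corrupted.*

We claim no matching upper bound for non-integral $w<2n$. Lemmas 1–4 below construct the slow instance, and Lemmas 5 and 6 supply the potentials for Theorem 2.

### 2.3 Lemmas for the Lower Bound

We begin with a weighted bipartite network of row nodes and column nodes. Each node $x$ has a spin $\sigma_x=\pm1$ and a *field* $F(x)=\sum_y\omega_{xy}\sigma_y$, where $\omega_{xy}\ge0$ are the edge weights. In one iteration all column nodes, and then all row nodes, take the signs of their fields.

**The counter.** Define $\theta$ and $f$ on $\mathbb Z$ by $\theta(z+27)=-\theta(z)$, $f(z+27)=-f(z)$, and

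$$\theta(z)=1\quad(0\le z\le26),\qquad f(z)=\begin{cases}2,&z=0,\\1,&-8\le z\le9,\ z\ne0,\\0,&10\le z\le18.\end{cases}$$

Put $\lambda_j=5\cdot9^j-3^j$, $\mu_j=4(5\cdot9^j-2\cdot3^j)$ and $J_j=25\cdot9^j$. Since $\mu_{j+1}-36\lambda_j=12\cdot3^j$, we have

$$0<\mu_j<4\lambda_j,\qquad36\lambda_j<\mu_{j+1}<40\lambda_j.\tag{3}$$

Fix $L\ge2$. For $0\le j\le L$, *wheel* $j$ has row nodes $R_{j,k}$ and column nodes $C_{j,k}$, with $k\in\mathbb Z_{54}$. The edges are:

- ring edges $C_{j,k-1}R_{j,k}$ of weight $J_j$;
- ring edges $R_{j,k}C_{j,k}$ of weight $J_j+\mu_j$;
- for $j<L$ and all $k,k'$, edges $R_{j,k}C_{j+1,k'}$ of weight $\lambda_j\,[4+f(k-9k')-f(k-9k'+9)]$.

A state is *regular* if there are integers $u_j,v_j$ such that

$$\sigma(R_{j,k})=\theta(u_j-k),\qquad\sigma(C_{j,k})=\theta(v_j-k),$$

with $u_j-v_j\in\{0,1\}$, with $u_L=v_L=0$, and with $g_j:=u_j-9v_{j+1}\in\{0,\dots,9\}$ for $j<L$. Wheel $j$ is *loaded* if $u_j=v_j+1$. The *initial state* has all $u_j=v_j=0$.

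**Lemma 1.** *In a regular state no field is zero, and the half-steps have exactly the following effects.*

*(a) A row half-step increases $u_j$ by one if $j<L$, wheel $j$ is unloaded and $g_j\le8$.*

*(b) A column half-step increases $v_j$ by one if wheel $j$ is loaded and either $j=0$ or $g_{j-1}=9$.*

*The state remains regular. If neither half-step changes it, then $u_0\ge9^L$.*

**Proof:** The spins on either side of a wheel sum to zero, so the constant $4$ in the weights contributes nothing. Since $9$ is odd, the field on $R_{j,k}$ from wheel $j+1$ is, with $z=k-9v_{j+1}$,

$$2\lambda_j\sum_{i=0}^{26}[f(z+9i)-f(z+9i+9)]=4\lambda_jf(z).$$

The field on $C_{j,k}$ from wheel $j-1$ is, with $z=u_{j-1}-9k$,

$$2\lambda_{j-1}\sum_{i=0}^{26}[f(z-i)-f(z-i+9)]=-4\lambda_{j-1}\sum_{i=1}^9f(z+i).$$

Both are at most $40\cdot9^j<2J_j$ in absolute value. Hence a node that agrees with both ring neighbours keeps its spin. The remaining nodes are those in the table and their antipodes, obtained by adding $27$ to $k$. Antipodes have opposite spins and opposite fields.

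| Wheel $j$ | Node | Spin | Field |
|---|---|---|---|
| unloaded | $R_{j,u_j+1}$ | $-$ | $4\lambda_jf(g_j+1)-\mu_j$ |
| unloaded | $C_{j,v_j}$ | $+$ | $\mu_j-4\lambda_{j-1}\sum_{i=1}^9f(g_{j-1}+i)$ |
| loaded | $R_{j,u_j}$ | $+$ | $4\lambda_jf(g_j)-\mu_j$ |
| loaded | $C_{j,v_j+1}$ | $-$ | $\mu_j-4\lambda_{j-1}\sum_{i=0}^8f(g_{j-1}-i)$ |

The $\lambda$-term is absent for the rows of wheel $L$ and the columns of wheel $0$.

By eq.(3), the first field is positive if $j<L$ and $g_j\le8$, and negative otherwise. The second is positive because its sum is at most $9$. The third is positive because $f(g_j)\ge1$. The sum in the fourth is $9$ if $g_{j-1}=9$ and $10$ otherwise, which makes the field positive and negative respectively. This proves (a) and (b), and these moves preserve regularity.

Suppose no move is possible. Then wheel $0$ is unloaded by (b), so $g_0=9$ by (a). Hence wheel $1$ is unloaded by (b), and so on. We obtain $u_j=9u_{j+1}+9$ for all $j<L$, and so $u_0\ge9^L$. Q.E.D.

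**The delay lines.** Now let $m\ge3$, $\ell\ge1$ and $\kappa=300$. Replace the edges $R_{0,2}C_{0,2}$ and $R_{0,29}C_{0,29}$, both of weight $37$, by the paths

$$R_{0,2},P_1,Q_1,\dots,P_\ell,Q_\ell,C_{0,2}\qquad\text{and}\qquad R_{0,29},P'_1,Q'_1,\dots,P'_\ell,Q'_\ell,C_{0,29}.$$

The nodes $P_k,P'_k$ are columns and $Q_k,Q'_k$ are rows. All new edges have weight $37$, except that the two edges at $Q'_\ell$ have weight $36$. Initially the first line has spin $-1$ and the second has spin $+1$, in agreement with their endpoints.

Give each node $x$ a *size* $|x|$. It is $2\kappa3^j$ in wheel $j$ and $2\kappa$ in the lines, except that $|Q_\ell|=4\kappa$. Also give $x$ a pair of labels $(a_x^+,a_x^-)$, which it carries when its spin is $+$ or $-$ respectively:

| Nodes | $(a^+,a^-)$ |
|---|---|
| all $Q_k$, and $C_{0,28}$ | $(1,3)$ |
| all $Q'_k$, and $C_{0,1}$ | $(3,2)$ |
| all other nodes | $(1,2)$ |

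We keep track of counts $r,c\in\mathbb Z^m$, starting from

$$r=\tfrac nm\mathbf 1+(-\tfrac\kappa2,\tfrac\kappa2,0,\dots,0),\qquad c=\tfrac nm\mathbf 1+(\kappa,\kappa,-2\kappa,0,\dots,0).\tag{4}$$

A flip of $x$ transfers $|x|$ from its old label to its new label in the counts of its own side. A node with zero field is *tied*. It takes whichever of its two labels has the smaller count on the opposite side.

**Lemma 2.** *From the initial state, this network runs for at least $2\ell\,9^L/27$ iterations. All counts stay within $7\kappa\ell$ of $n/m$. The two counts compared by a tied node always differ by at least $\kappa$.*

**Proof:** Let $h$ be the current spin of $C_{0,1}$. A *crossing* starts when $u_0$ reaches a value congruent to $2$ modulo $27$, and ends when $v_0$ reaches that value. We show by induction that the wheels follow Lemma 1, except that the increase of $v_0$ in a crossing takes $2\ell$ iterations. We also show that outside crossings each line agrees with both its endpoints, and

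$$r_1-r_2=\kappa\,\sigma(P_1),\qquad(c_1,c_2,c_3)=\tfrac nm(1,1,1)+\kappa h\,(-1,-1,2).\tag{5}$$

These statements hold initially by eq.(4).

Outside crossings the line nodes are stable. Every column of wheel $0$ copies its predecessor, since $36>J_0$, so the wheels follow Lemma 1. Wheel nodes flip in antipodal pairs. Such a flip leaves the counts unchanged, except for the pair $C_{0,1},C_{0,28}$, which changes $h$ and $c$ in accordance with eq.(5).

At the start of a crossing, $R_{0,2}$ has just taken spin $h$ and $R_{0,29}$ has taken spin $-h$. The first line still has spin $-h$, the second has spin $h$, and $r_1-r_2=-\kappa h$. The value of $h$ is constant during the crossing. We use two rules.

- A tied column in either line takes spin $-\operatorname{sgn}(r_1-r_2)$.
- As long as the numbers of flipped columns in the two lines differ by at most one, $c_1$ and $c_2$ are within $2\kappa$ of their values in eq.(5). Then $h(c_3-c_1)\ge\kappa$ and $h(c_3-c_2)\ge\kappa$. So a tied $Q_k$ takes spin $h$, and a tied $Q'_k$ takes spin $-h$.

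Only nodes at the front of a line have disagreeing neighbours. Number the iterations of the crossing from $1$. For $1\le k<\ell$, the rules give the following.

- In iteration $2k-1$ we start with $r_1-r_2=-\kappa h$. The tied node $P_k$ flips to $h$, while the tied node $P'_k$ stays at $h$. Then $Q_k$ flips, and $r_1-r_2$ becomes $\kappa h$.
- In iteration $2k$, the tied node $P'_k$ flips to $-h$, while the tied node $P_{k+1}$ stays at $-h$. Then $Q'_k$ flips, and $r_1-r_2$ returns to $-\kappa h$.

A row that has flipped keeps its new spin by the second rule.

In iteration $2\ell-1$, the tied node $P_\ell$ flips. So does $P'_\ell$, which copies its predecessor because $37>36$. Then the tied rows $Q_\ell$ and $Q'_\ell$ both flip, giving

$$r_1-r_2=-\kappa h+4\kappa h-2\kappa h=\kappa h.$$

In iteration $2\ell$, the nodes $C_{0,2}$ and $C_{0,29}$ flip together. This ends the crossing, and eq.(5) holds again.

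During the crossing, $R_{0,2}$ and $R_{0,29}$ keep their spins by the third line of the table in Lemma 1, since flips of $P_1$ and $P_1'$ only reinforce them. Every wheel node other than the four endpoints has the same field as in Lemma 1. This completes the induction.

The column counts stay within $3\kappa$ of $n/m$. The row counts stay within $\kappa/2+2\kappa(2\ell+1)\le7\kappa\ell$ of $n/m$. By Lemma 1 the run cannot stop before $u_0\ge9^L$, so there are at least $9^L/27$ crossings. Q.E.D.

We let $\ell=0$ denote the counter without lines. In this case every node has the label pair $(1,2)$ and all counts start at $n/m$. They stay there, because flips come in antipodal pairs. This case is available for every $m\ge2$.

**The matrix.** Let $n,s,w$ be as in Theorem 1, with $s_m$ large. Take the largest $L$ with $162\kappa3^L\le s/2$. Put $\ell=0$ if $m=2$, and otherwise

$$\ell=\lfloor\min\{s,w\}/(15\kappa)\rfloor.\tag{6}$$

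Replace each node $x$ by $|x|$ rows or columns, called its *copies*. Each side has at most $162\kappa3^L+6\kappa\ell\le s$ copies.

Let $\mathbf e_a$ be the unit vectors of $\mathbb R^m$, and put $\zeta_x=\mathbf e_{a_x^+}-\mathbf e_{a_x^-}$. Every edge $xy$ has an endpoint with label pair $(1,2)$, so $\langle\zeta_x,\zeta_y\rangle\in\{1,2\}$. Put

$$M_{xy}=24\kappa\,\omega_{xy}/\langle\zeta_x,\zeta_y\rangle.$$

Suppose $xy$ lies within wheel $j$ or joins wheels $j$ and $j+1$, counting the lines as part of wheel $0$. Then $\omega_{xy}$ is a multiple of $3^j$ and is at most $45\cdot9^j$. Hence $M_{xy}\le|x||y|$, and $M_{xy}$ is divisible by $2|x|$ and by $2|y|$. For $Q_\ell$, the divisibility uses that both its edges have inner product $1$.

For a row node $x$ and a column node $y$, number the copies from $0$. For $0\le i<M_{xy}$, join copy $i\bmod|x|$ of $x$ to copy $\lfloor i|y|/M_{xy}\rfloor$ of $y$. This gives a simple biregular graph. In it, the neighbours of each column form a cyclic interval.

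The remaining rows and columns are *anchors*. Label them so that, with the copies in the initial state, the counts are the prescribed initial counts. Each label has at least $n/m-2s$ anchors on each side. Join an anchor row to an anchor column exactly when their labels agree.

On each side, split the anchors of label $b$ into *cells* $Z_{b,1},\dots,Z_{b,m}$ of size $n_0=\lfloor n/(2m^2)\rfloor>s$, and an ordered *reserve* of at least $s$ anchors. Define

$$\tau_x=\sum_y\frac{M_{xy}}{2|x|}\,\langle\zeta_x,\mathbf e_{a_y^+}+\mathbf e_{a_y^-}\rangle.$$

This is an integer with $|\tau_x|\le s$. If $x$ has initial label $a$, join each copy of $x$ to the following anchors on the opposite side:

- the cells $Z_{a_x^+,a}$ and $Z_{a_x^-,a}$;
- the first $|\tau_x|$ reserve anchors of label $a_x^-$ if $\tau_x>0$, or of label $a_x^+$ if $\tau_x<0$.

This defines $X$.

**Lemma 3.** *Suppose the first use of eq.(1) gives every column its initial label. Then the anchors keep their labels throughout the run, and the copies of each node follow that node in the network.*

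**Proof:** We use induction on the half-steps. If $\ell=0$, the last two terms of eq.(1) and eq.(2) are the same for all labels. If $\ell\ge1$, all counts are within $7\kappa\ell\le n/(40m)$ of $n/m$. So the logarithmic terms of two labels differ by less than $1$, and the last two terms together differ by less than $14\kappa\ell+1<w$. In both cases a larger $d_l$ wins. These statements also hold in the first row half-step, which uses uniform $\boldsymbol\beta$ and depends otherwise only on the column labels.

An anchor has at least $n/m-2s>s$ neighbours of its own label and at most $s$ others, so it keeps its label. A copy of $x$ has at least $n_0>s$ neighbours of each label $a_x^\pm$, and at most $s$ of any other label. Moreover,

$$d_{a_x^+}-d_{a_x^-}=-\tau_x+\sum_y\frac{M_{xy}}{|x|}\Big\langle\zeta_x,\frac{\mathbf e_{a_y^+}+\mathbf e_{a_y^-}+\sigma_y\zeta_y}{2}\Big\rangle=\frac{12\kappa}{|x|}F(x).$$

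Thus the copy follows the sign of $F(x)$ when $F(x)\ne0$. When $F(x)=0$, the two counts differ by at least $\kappa$ by Lemma 2. This outweighs the logarithms, so the smaller count wins. Q.E.D.

**Lemma 4.** *For large $n$, the random initialization satisfies the hypothesis of Lemma 3 with probability at least a positive constant depending only on $m$.*

**Proof:** List the $m^2$ row cells first, then the reserves, then the copies. Keep the copies of each node together and in order, and sort the nodes by label pair, then initial label, then $\tau_x$.

The neighbourhood $N(t)$ of every column is now a disjoint union of at most $B=120+m$ intervals. Indeed, a column node has at most $56$ network neighbours, each contributing at most two intervals, and at most three intervals of anchors. An anchor column sees $m$ cells, one reserve, and at most one interval in each of the at most six classes of copies given by label pair and initial label.

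For a set $I$ of rows, put

$$W_l(I)=\frac1{\sqrt n}\sum_{i\in I}\big(A^{(0)}_{il}-\tfrac12\big),\qquad\psi_l(I)=\sum_{b=1}^m(1+\mathbf 1_{b=l})\frac{|I\cap Z_{b,l}|}{n_0}.$$

On initial segments, with the row index rescaled to $[0,1]$, the vector $(\psi_l)_l$ converges uniformly to a continuous path that starts at $0$ and depends only on $m$. By Donsker's theorem [11], the linearly interpolated walk $(W_l)_l$ converges in distribution, in the uniform norm, to half of a standard Brownian motion in $\mathbb R^m$. Brownian motion lies in any uniform neighbourhood of such a path with positive probability. Hence, with probability bounded below in terms of $m$,

$$|W_l(I)-\psi_l(I)|<\frac1{2(B+1)}\quad\text{for all intervals } I \text{ and all } l.\tag{7}$$

The first label of column $t$ maximizes $W_l(N(t))-W_l([n])/w$. We compare this with the same expression for $\psi$:

- $\psi_l([n])=m+1$ for every $l$;
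- $\psi_l(N(t))=3\cdot\mathbf 1_{l=a}$ for a copy with initial label $a$;
- $\psi_l(N(t))=1+\mathbf 1_{l=a}$ for an anchor with label $a$.

So for $\psi$ the intended label wins by at least $1$. Since $w\ge1$, eq.(7) changes each score by less than $1/2$. Q.E.D.

### 2.4 Lemmas for the Upper Bounds

The next lemma shows that, although one transfer between clusters may gain very little, a long sequence of transfers gains a constant amount on average.

**Lemma 5.** *Let $K=4(15m)^m$. There is a function $\Psi$ on $[0,\infty)^m$, with $0\le\Psi(r)\le K\sum_lr_l$, that has the following property. Let $r(\tau)=r+\tau(\mathbf e_b-\mathbf e_a)$ for $0\le\tau\le1$, where $a\ne b$ and $r_a,r_b\ge1$. Let $k$ be an integer such that*

$$\gamma(\tau):=k+\ln r_b(\tau)-\ln r_a(\tau)>0\qquad(0\le\tau<1).$$

*Then*

$$\Psi(r(1))-\Psi(r(0))\le K\int_0^1\gamma(\tau)\,d\tau-1.\tag{8}$$

**Proof:** Write $\{z\}$ for the fractional part of $z$, and put $x_l=\ln r_l$. For a set $S$ of labels, let $n_S=\sum_{l\in S}r_l$ and

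$$U_S=\Big(\sum_{l,l'\in S}r_lr_{l'}\cosh\big(\{x_l-x_{l'}\}-\tfrac12\big)\Big)^{1/2},$$

omitting terms with a zero factor. The kernel is even, continuous and $1$-periodic, and $n_S\le U_S\le1.07\,n_S$. Let $S_j$ consist of the labels of the $j$ smallest coordinates of $r$. With $D=15m$, define

$$\Psi(r)=\sum_{j=1}^mD^j\,U_{S_j}.$$

This function is continuous, does not depend on how equal coordinates are ordered, and satisfies the stated bounds.

Discard the values of $\tau$ at which $x_a$ or $x_b$ differs from another $x_l$ by an integer. These values can accumulate only at $\tau=1$. Between them, the sets $S_j$ can be taken constant and $\Psi(r(\tau))$ is smooth. It suffices to prove $d\Psi/d\tau\le K\gamma-1$ there.

Put $\varphi(z)=e^{\{z\}-1/2}$. For $l\in S\cap\{a,b\}$, differentiation gives

$$U_S\,\frac{\partial U_S}{\partial r_l}=r_l\cosh\tfrac12+\sum_{l'\in S\setminus\{l\}}r_{l'}\,\varphi(x_l-x_{l'}).\tag{9}$$

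In particular $0\le\partial U_S/\partial r_l\le2$, so $dU_S/d\tau\le2$ for every $S$.

The function $\varphi$ has slope at most $\sqrt e<2$, and at each integer it jumps down from $e^{1/2}$ to $e^{-1/2}$. For $\gamma>0$ this gives

$$\varphi(z+\gamma)-\varphi(z)\le2\gamma,\qquad\varphi(\gamma)\le e^{-1/2}+2\gamma,\qquad\varphi(-\gamma)\ge e^{1/2}-2\gamma.$$

Suppose $a,b\in S$. Since $x_b-x_a\equiv\gamma\pmod1$, eq.(9) yields

$$\begin{aligned}U_S\frac{dU_S}{d\tau}&=r_a\big[\varphi(\gamma)-\cosh\tfrac12\big]+r_b\big[\cosh\tfrac12-\varphi(-\gamma)\big]\\&\quad+\sum_{l\in S\setminus\{a,b\}}r_l\big[\varphi(x_a-x_l+\gamma)-\varphi(x_a-x_l)\big]\\&\le2\gamma\,n_S-(r_a+r_b)\sinh\tfrac12.\end{aligned}$$

Therefore $dU_S/d\tau\le2\gamma-(r_a+r_b)/(3n_S)$.

Let $j$ be least with $a,b\in S_j$. One of $r_a,r_b$ is the largest coordinate in $S_j$, so $r_a+r_b\ge n_{S_j}/m$. Use the last inequality for $S_j,\dots,S_m$ and the bound $2$ for the smaller sets. We obtain

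$$\frac{d\Psi}{d\tau}\le4D^m\gamma-\frac{D^j}{3m}+4D^{j-1}=K\gamma-D^{j-1}\le K\gamma-1.$$

Q.E.D.

Now let $m=2$ and $w\ge2n$, and consider the run after its first iteration. A move from label $a$ to label $b$ has $d_b\ge d_a$. Call it *strict* if $d_b>d_a$, and a *tie move* otherwise. Put

$$\xi=r_1-r_2,\qquad\eta=c_2-c_1,\qquad V=\tfrac12\big(|\xi+\eta|-|\xi-\eta|\big).$$

Then $V$ is an integer in $[-n,n]$.

**Lemma 6.** *As long as all four counts are positive, the following hold.*

*(a) A half-step with $k$ strict moves lowers $V$ by at most $2k$.*

*(b) An iteration with no strict move, in which both a column and a row move, raises $V$ by at least $1$.*

**Proof:** For fixed $\eta$, the value $V$ is $\operatorname{sgn}\eta$ times the truncation of $\xi$ to $[-|\eta|,|\eta|]$. By eq.(2), all tie moves of a row half-step shift $\xi$ in the direction

$$\varsigma=\operatorname{sgn}\big(\eta+\ln(r_1/r_2)\big).$$

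The logarithm has the sign of $\xi$, and its absolute value is at most $|\xi|$. Consider the effect of a nonempty set of tie moves.

If $\varsigma=\operatorname{sgn}\eta$, then $V$ increases, unless $\varsigma\xi\ge|\eta|$ beforehand. In that case $V$ is unchanged and $|\xi|>|\eta|$ afterwards.

If $\varsigma\ne\operatorname{sgn}\eta$, then $\varsigma=\operatorname{sgn}\xi$ and $|\xi|>|\eta|$. Again $V$ is unchanged and $|\xi|>|\eta|$ afterwards.

So tie moves of rows never lower $V$, and they raise it if $|\xi|<|\eta|$ beforehand. The same analysis applies to columns, with $\xi$ and $\eta$ exchanged.

For (a), account for the tie moves first. Each strict move then changes $V$ by at most $2$. For (b), if the columns do not raise $V$, they leave $|\eta|>|\xi|$, and then the rows raise it. Q.E.D.

### 2.5 Proofs of the Main Results

**Proof of Theorem 1:** Take the matrix of Section 2.3, and let $\boldsymbol A^*$ and $Y^*$ encode the initial labels. Part (a) follows from the prescribed initial counts. Part (b) holds because $X$ agrees with $\boldsymbol A^*Y^*$ on all pairs of anchors.

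By Lemmas 3 and 4, BYY-BMF follows the network with probability bounded below in terms of $m$. By the choice of $L$, we have $9^L\ge(s/(972\kappa))^2$.

If $\ell=0$, then $u_0$ grows by at most one per iteration, so Lemma 1 gives at least $9^L$ iterations. This suffices, because in this case $m=2$ or $\min\{s,w\}<15\kappa$. If $\ell\ge1$, then Lemma 2 gives at least $2\ell\,9^L/27$ iterations, and eq.(6) gives $\ell\ge\min\{s,w\}/(30\kappa)$. Q.E.D.

**Proof of Theorem 2:** We consider the run after its first iteration. Let $G$ be the number of ones of $X$ whose row and column have the same label.

(a) All $w\ge2n$ give the same run as $w=2n$, so we may assume that $w\le2n$ is an integer. Put

$$H=wG-\sum_lr_lc_l+\sum_lr_l\ln r_l+\sum_lc_l\ln c_l,\qquad\Phi=KH-\Psi(r)-\Psi(c),$$

with $0\ln0=0$. The values of $\Phi$ lie in an interval of length $K\,[(w+1)n^2+2n\ln m+2n]$. It suffices to show that every half-step that changes a label raises $\Phi$ by at least $1$. By symmetry, consider a row half-step.

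A row $i$ that moves from $a$ to $b$ has $r_a,r_b\ge1$ and

$$k_i+\ln r_b-\ln r_a>0,\qquad\text{where }\ k_i=w\,(d_b(i)-d_a(i))+c_a-c_b\in\mathbb Z.\tag{10}$$

The first two terms of $H$ change by $\sum_ik_i$. Regard the moves as arcs of a directed multigraph on the labels. Decompose the arcs into cycles, and paths that lead from a label with a net loss to a label with a net gain.

Along a cycle, the logarithms in eq.(10) cancel. So the sum of its $k_i$ is a positive integer, and the cycle contributes at least $K$ to $\Phi$ without changing $r$.

Along a path from $a$ to $b$, the sum $k$ of the $k_i$ satisfies $k+\ln r_b-\ln r_a>0$. Perform the unit transfers of the paths one after another, each continuously. Source counts only decrease and target counts only increase, so this inequality persists and Lemma 5 applies. The path contributes exactly $\int_0^1\gamma\,d\tau$ to $H$. By eq.(8), it contributes at least $1$ to $\Phi$.

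There is at least one cycle or path, which proves (a).

(b) No move lowers $G$, and each strict move raises it. Hence there are at most $n^2$ strict moves.

Call a half-step *idle* if it changes nothing. If a half-step without strict moves is followed by an idle one, no further change occurs. Indeed, the tie moves only reinforced the preferred label through its mixing weight, so the first side has no further move. The second side then sees the same state as before. If some count reaches zero, that side never moves again, and by the same observation the run ends within $O(1)$ iterations.

Consider the iterations before a count reaches zero and before the last change. At most $n^2$ of them contain a strict move. At most $n^2+1$ contain an idle half-step, since every idle half-step except possibly the first directly follows a half-step with a strict move. By Lemma 6, each remaining iteration raises $V$, while the total decrease of $V$ is at most $2n^2$. So at most $2n^2+2n$ iterations remain. The total is at most $4n^2+2n+O(1)$. Q.E.D.

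**Proof of Corollary 1:** Apply Theorem 1 with $s=\lfloor\delta n\rfloor$, where $0<\delta\le1/(10m^2)$ is fixed and at most the permitted fraction of corrupted rows and columns. The long run has probability at least $\delta_m$, so the lower bounds also hold in expectation. Theorem 2 gives the upper bounds. Q.E.D.
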